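\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Nyström kernel PCA versus Subset PCA]{How much worse than Subset PCA\\ can Nyström kernel PCA be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nyström kernel PCA fits $d$ principal components to $n$ data points inside the span of $m$ of them. Subset PCA takes its components from the $m$ points alone. Hallgren (2021) showed that the first method never has the larger empirical reconstruction error, and that the true errors agree when $d=m$. We show that the first guarantee does not carry over to the true error for any $d<m$, and we determine by how much it fails. For kernels bounded by one, the largest amount by which the expected true error of the Nyström method can exceed that of Subset PCA is of order
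\[
\min\{d,\,m-d\}\cdot\min\{m^{-3/4}n^{-1/4},\,(dn)^{-1/2}\},
\]
up to a factor $\log n$. The lower bound holds once $n/m$ exceeds an absolute constant. The matching upper bound also requires $m^2\le nd$, which is the range where the Nyström method is cheaper than the Lanczos method on the full kernel matrix. We assume no eigengap, eigenvalue decay or zero mean.

\vspace{8pt}
\noindent\textbf{Keywords:} Kernel PCA, Nyström method, lower bounds, majorization, learning curves, random matrices
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Kernel PCA describes a dataset by its directions of largest variance in a feature space \citep{scholkopf}. When the number of data points $n$ is large, the Nyström method reduces the cost by allowing only directions in the span of $m$ of the points \citep{williams}. Choosing the best $d$ such directions still takes $\Ocal(nm^2)$ operations. One could instead use the principal components of the $m$ points themselves, which only requires diagonalizing their kernel matrix.

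\citet{hallgren} named the cheaper method \emph{Subset PCA} and compared the two. His Proposition~1 states that the empirical variances along the Nyström components majorize those along the subset components. His Proposition~2 states that the true reconstruction errors coincide when $d=m$. He concludes that the Nyström method is strictly better when $d<m$, though he also reports one experiment in which Subset PCA did better on held-out data.

In this paper we ask how far these two propositions extend to the true error when $d<m$. Both methods choose from the same subspaces, and the Nyström method chooses with far more data, so one might expect it to win at least on average. Let $\widetilde V_d$ and $\hat V_d^m$ be the Nyström and subset subspaces, let $R$ be the true reconstruction error, and define
\[
\Delta(n,m,d):=\sup\;\E\big[R(\widetilde V_d)-R(\hat V_d^m)\big].
\]
The supremum is over all data distributions and all kernels with $\sup_xk(x,x)\le1$. For kernels bounded by $B$ it is multiplied by $B$. Our main result is that
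\begin{equation}\label{eq:main}
\omega\;\lesssim\;\Delta(n,m,d)\;\lesssim\;\omega\log n,
\qquad
\omega:=\min\{d,m-d\}\cdot\min\Big\{\frac1{m^{3/4}n^{1/4}},\,\frac1{\sqrt{dn}}\Big\},
\end{equation}
whenever $n/m$ exceeds an absolute constant and $m^2\le nd$.

The mechanism behind the lower bound is as follows. A cluster that happens to be over-represented in the subset is also better represented in its span. Subset PCA favours this cluster by accident, and the accident makes the choice correct. The Nyström method overrules the accident using the other $n-m$ points, whose sampling noise can be larger than the difference it needs to detect.

The upper bound says that, up to the logarithm, nothing worse can happen. For fixed $d$ and $m=\sqrt n$ the rate is $n^{-5/8}$. This is below the usual $n^{-1/2}$ estimation error of full kernel PCA, so the proof must cancel the errors of the two methods against each other.

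Our contributions are
\begin{enumerate}[(1)]
\item An example in which the majorization between the two methods is reversed for the true variances
\item The lower bound in \eqref{eq:main}, for every $d<m$
\item The upper bound in \eqref{eq:main}, for centred PCA with an arbitrary unknown mean
\end{enumerate}

After reviewing earlier work (Section~\ref{sec:prev}) and fixing the setting (Section~\ref{sec:back}), we present the example (Section~\ref{sec:prelude}), the lower bound (Section~\ref{sec:lower}) and the upper bound (Section~\ref{sec:upper}). Section~\ref{sec:conc} lists what remains open, and the appendix contains the proofs.

\subsection*{Notation}
We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Constants in $\Ocal(\cdot)$ are also absolute. Throughout, $L:=\log n$ and $q:=\min\{d,m-d\}$. \emph{With high probability} means with probability $1-\Ocal(n^{-10})$. The operator $x'\mapsto\ip{y}{x'}x$ is written $xy^*$. For self-adjoint operators, $\ip AM=\tr(AM)$, $\preceq$ is the semidefinite order and $\lambda_j(A)$ is the $j$th largest eigenvalue. The operator, Hilbert-Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_\hs$ and $\|\cdot\|_1$. Projections are orthogonal, and $P^\perp=I-P$.

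\section{Previous work}\label{sec:prev}

The true reconstruction error of kernel PCA was bounded by \citet{shawe} and \citet{blanchard}, and sharper bounds for the excess risk of PCA were given by \citet{reiss}. The standard uniform deviation argument, applied inside the span of the subset, gives $\Delta\lesssim\sqrt{d/n}$. We know of no better upper bound in the literature, and of no positive lower bound.

For the Nyström method, \citet{sterge20} and \citet{sterge22} found subset sizes that preserve the convergence rate of full kernel PCA. \citet{musco} obtained relative empirical error guarantees under leverage score sampling, and \citet{hom} bounded the distance to the full empirical eigenspace. These works measure the method against full PCA. The comparison with Subset PCA is due to \citet{hallgren}. Table~\ref{tab} summarizes what is known about it.

\begin{table}[h]
\caption{Error of Nyström kernel PCA minus error of Subset PCA}\label{tab}
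\small
\begin{tabular}{llll}
\toprule
\emph{Source}&\emph{Error}&\emph{Range}&\emph{Worst-case difference}\\
\midrule
Hallgren, Proposition 1&empirical&$d\le m$&$\le0$\\
Hallgren, Proposition 2&true&$d=m$&$=0$\\
Uniform deviation bound&true&$d\le m$&$\lesssim\sqrt{d/n}$\\
Theorem~\ref{thm:lower}&true&$n\ge c_0m$&$\gtrsim\omega$\\
Theorem~\ref{thm:upper}&true&$n\ge c_0m$, $m^2\le nd$&$\lesssim\omega\log n$\\
\bottomrule
\end{tabular}
\end{table}

\citet{loog} showed that an extra observation can increase the expected risk of an empirical risk minimizer in regression, classification and density estimation. Their examples rely on rare points far from the origin, as does our construction for $d$ comparable to $m$. Our main construction relies instead on the dependence between the subset and its span. Its clusters consist of a common direction plus a private orthogonal direction for each point, a geometry familiar from lower bounds for column subset selection \citep{deshpande,guruswami}.

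The upper bound borrows three ideas. Exhibiting an unbiased estimate of a vector inside the sampled span goes back to \citet{frieze}. Writing the excess risk as a sum weighted by distances to the $d$th eigenvalue follows \citet{reiss}. The use of Stahl's theorem to compare random matrices is due to \citet{tropp25,tropp26}. We apply it on an exterior power to get a comparison for sums of eigenvalues, in the spirit of the universality results of \citet{bvh}.

\section{Background}\label{sec:back}

Let $z_1,\dots,z_n$ be independent copies of a feature vector $z$ in a separable Hilbert space $\Hcal$, with $\|z\|\le1$. Put $\mu=\E z$, $y=z-\mu$, $y_i=z_i-\mu$ and
\[
C=\E[yy^*],\qquad C_N=\frac1N\sum_{i\le N}y_iy_i^*,\qquad \bar y_N=\frac1N\sum_{i\le N}y_i,\qquad \bar z_N=\mu+\bar y_N .
\]
Then $\|y\|\le2$, $\tr\,C\le1$, $\E\|\bar y_N\|^2\le1/N$ and $\E\|C_N-C\|_\hs^2\le4/N$. The true reconstruction error of a subspace $V$ is
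\[
R(V)=\E\|y-P_Vy\|^2=\tr\,C-\ip C{P_V}.
\]

The $m$ distinct indices of the subset are chosen independently of the data, so we may take them to be the first $m$. Let $\Hcal_S=\mathrm{span}\{z_1,\dots,z_m\}$, with projection $P_S$. The two methods of \citet{hallgren} are defined as follows.
\begin{itemize}
\item The Nyström subspace $\widetilde V_d$ is spanned by $d$ leading eigenvectors of the compression of $C_n-\bar y_n\bar y_n^*$ to $\Hcal_S$.
\item The subset subspace $\hat V_d^m$ is spanned by $d$ leading eigenvectors in $\Hcal_S$ of
\[
\hat C=\frac1m\sum_{i\le m}(z_i-\phi_0)(z_i-\phi_0)^*,\qquad\phi_0=P_S\bar z_n .
\]
\end{itemize}
We denote their projections by $\widetilde P$ and $\hat P$. Ties are broken by any measurable rule, and both subspaces equal $\Hcal_S$ if $\dim\Hcal_S\le d$.

Since $P_S^\perp\bar z_m=0$, the vector $e=\phi_0-\mu$ equals $P_S\bar y_n+P_S^\perp\bar y_m$. Therefore
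\begin{equation}\label{eq:centre}
\|\hat C-C_m\|_1\le\|e\|^2+2\|e\|\|\bar y_m\|\le2\|\bar y_n\|^2+3\|\bar y_m\|^2 .
\end{equation}
If $\mu=0$ then also $\|e\|\le\|\bar y_n\|$.

Let $\Phi(A)$ be the supremum of $\ip AP$ over projections $P$ of rank at most $d$. This function is convex, monotone and $\sqrt d$-Lipschitz for $\|\cdot\|_\hs$, and it depends only on the non-zero eigenvalues. Put $\Phi_S(A)=\Phi(P_SAP_S)\le\Phi(A)$, and define the \emph{regret} $\reg_A(P)=\Phi_S(A)-\ip AP$. The definitions of the methods give
\begin{equation}\label{eq:slack}
\begin{gathered}
R(\widetilde V_d)-R(\hat V_d^m)=\reg_C(\widetilde P)-\reg_C(\hat P),\\
\reg_{C_n}(\widetilde P)\le\|\bar y_n\|^2,\qquad \reg_{C_m}(\hat P)\le\|\hat C-C_m\|_1 .
\end{gathered}
\end{equation}
Suppose that $\dim\Hcal_S>d$, that $A\succeq0$, and that the compression of $A$ to $\Hcal_S$ has eigenpairs $(a_j,u_j)$. Let $a_*$ lie between its $d$th and $(d+1)$th largest eigenvalues. For a projection $P\preceq P_S$ of rank $d$ we have $\sum_j\|Pu_j\|^2=d$, and so
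\begin{equation}\label{eq:reg}
\reg_A(P)=\sum_j(a_j-a_*)_+\big(1-\|Pu_j\|^2\big)+\sum_j(a_*-a_j)_+\|Pu_j\|^2 .
\end{equation}

The upper bound uses three published results.

\emph{Bernstein's inequality.} Let $X_i$ be independent, centred, self-adjoint Hilbert-Schmidt operators with $\|X_i\|\le b$ and $\sum\E X_i^2\preceq V$, where $\|V\|\le v$. For $x\ge1$ we have $\|\sum X_i\|\lesssim\sqrt{vx}+bx$, except with probability $\Ocal((1+\tr V/v)e^{-x})$ \citep{minsker,tropp15}. For independent centred vectors in a Hilbert space with $\|X_i\|\le b$ and $\sum\E\|X_i\|^2\le v$, the same bound holds except with probability $2e^{-x}$ \citep{pinelis}.

\emph{The matrix Khintchine inequality.} For fixed $D\times D$ matrices $A_i$ and independent random signs $\varepsilon_i$,
\[
\textstyle\E\|\sum\varepsilon_iA_i\|\lesssim\sqrt{\log 2D}\,\max\{\|\sum A_iA_i^*\|,\|\sum A_i^*A_i\|\}^{1/2}
\]
\citep[Theorem~4.1.1]{tropp15}.

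\emph{Stahl's theorem.} For real symmetric matrices $A$ and $X$ there is a finite positive measure $\nu$ on $[-\|X\|,\|X\|]$ such that $\tr\,e^{A+sX}=\int e^{sx}\,d\nu(x)$ for all real $s$ \citep{stahl}. The usual statement has $-X\succeq0$, and this form follows by adding a multiple of the identity to $X$.

We also record a standard consequence of Bernstein's inequality \citep[cf.][]{rudi}. Write $\|x\|_t^2=\ip x{(C+t)x}$. For $N\le n$ and $t\ge L/N$, with high probability
\begin{equation}\label{eq:rel}
|\ip x{(C_N-C)x'}|\lesssim\sqrt{\frac L{Nt}}\;\|x\|_t\|x'\|_t\qquad\text{for all }x,x'\in\Hcal .
\end{equation}
To see this, take $X_i=N^{-1}(C+t)^{-1/2}(y_iy_i^*-C)(C+t)^{-1/2}$, $b=v=4/(Nt)$ and $V=vC(C+t)^{-1}$.

\section{Prelude: A reversed majorization}\label{sec:prelude}

We begin with a distribution for which both methods can be described exactly. Fix integers $r\ge1$ and $D\ge2r$, and numbers $0<p\le1/r$ and $0<t\le1$. Let $e_1,\dots,e_r,f_1,\dots,f_D$ be an orthonormal basis of $\R^{r+D}$, equipped with the linear kernel. In the \emph{cluster model}, a point belongs to each cluster $j\le r$ with probability $p$, and then equals
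\[
z=\frac{\varepsilon\,e_j+\varepsilon'\sqrt t\,f_\ell}{\sqrt{1+t}} .
\]
Here $\varepsilon,\varepsilon'$ are random signs and the \emph{private index} $\ell$ is uniform on $\{1,\dots,D\}$. These are drawn for every point, independently of each other and of the cluster. With the remaining probability $1-rp$ the point is $0$. The mean is zero, and if $rp=1$ then $\|z\|=1$.

In this section only, Subset PCA is centred at the true mean, so that it diagonalizes $C_m$.

\begin{proposition}[Reversed majorization]\label{prop}
In the cluster model, with probability at least $1-m^2/D$, the following holds simultaneously for all $d$. The subspace $\hat V_d^m$ minimizes the true error among subspaces of $\Hcal_S$ of dimension at most $d$. In particular, for every $n\ge m$, the true variances along the subset components majorize those along the Nyström components.
\end{proposition}

On this event the other $n-m$ points cannot help, however they are used to choose within $\Hcal_S$. It remains to see how much harm they do.

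\section{The lower bound}\label{sec:lower}

We return to the centred methods of Section~\ref{sec:back}.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0$ with the following property. For all $1\le d<m$ and $n\ge c_0m$ there is a zero-mean distribution on the unit ball of a Euclidean space for which, with the linear kernel,
\[
\E\big[R(\widetilde V_d)-R(\hat V_d^m)\big]\;\gtrsim\;\min\{d,m-d\}\cdot\min\{m^{-3/4}n^{-1/4},\,(dn)^{-1/2}\}.
\]
\end{theorem}

The exponents can be read off the cluster model with $2d$ clusters. A cluster with $N$ points in the subset offers a direction whose true variance is roughly proportional to $pN/(N+t)$. Since $N=mp\pm\sqrt{mp}$, these variances differ between clusters by about $tp(mp)^{-3/2}$. The Nyström method sees them through noise of size $\sqrt{p/n}$.

When these two quantities are equal, the Nyström method chooses a constant fraction of its components wrongly and loses about $d\sqrt{p/n}$. Equality requires $t=p\sqrt{m^3/n}$. The constraints $t\le1$ and $p\lesssim1/d$ then give the two terms of the minimum.

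This argument needs $mp$ to be large. When $d$ is comparable to $m$ we use a second construction, in which the inferior directions are carried by rare points that the subset usually misses.

\section{The upper bound}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le d\le m$, $n\ge4m$ and $m^2\le nd$. For every distribution with $\|z\|\le1$,
\[
\E\big[R(\widetilde V_d)-R(\hat V_d^m)\big]\;\lesssim\;\min\{d,m-d\}\cdot\min\{m^{-3/4}n^{-1/4},\,(dn)^{-1/2}\}\cdot\log n .
\]
Without the condition $m^2\le nd$, the bound holds after adding $d^{3/4}m^{-1/4}\sqrt{L/n}+\sqrt{dm}/n$.
\end{theorem}

The condition $m^2\le nd$ says that the cost $\Ocal(nm^2)$ of the Nyström method is at most the cost $\Ocal(n^2d)$ of computing full kernel PCA by the Lanczos method, as observed by \citet{sterge22}.

\subsection*{Proof outline}
\begin{enumerate}[1.]
\item If $\lambda_d(C)$ is small, then so is the noise near the $d$th eigenvalue. The Nyström subspace is then nearly optimal in $\Hcal_S$ (Lemma~\ref{lem:small}).
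\item Otherwise, replace the random constraint $V\subset\Hcal_S$ by a deterministic operator $\Pi\preceq\E P_S$ (Lemma~\ref{lem:proj}). This costs about $1/m$ per component, which is too much to discard.
\item Show that Subset PCA pays the same cost, with leading constant one, through the part of its components that leaks into directions of low variance (Lemmas~\ref{lem:cross} and~\ref{lem:pay}).
\item Show that the normalized noises of the subset and of the remaining points are nearly interchangeable inside $\E\Phi$ (Lemma~\ref{lem:swap}).
\item Evaluate $\E\Phi$ at the two signal strengths $\sqrt m$ and roughly $\sqrt n$, and subtract. The noise terms cancel, leaving the difference of true errors.
\end{enumerate}

\subsection{A corollary}
By \eqref{eq:slack} we always have
\[
R(\widetilde V_d)-R(\hat V_d^m)\le\reg_C(\widetilde P)\le\sqrt{2d}\,\|C_n-C\|_\hs+\|\bar y_n\|^2,
\]
which gives the uniform deviation bound $\Delta\lesssim\sqrt{d/n}$. The two theorems show when this bound can be improved. Let $d\le m/2$ and $n\ge\max\{c_0m,4m,m^2/d\}$. If $m^3\le nd^2$, then $\Delta$ is of order exactly $\sqrt{d/n}$, with no logarithm. If $m^3>nd^2$, it is smaller by the factor $(nd^2/m^3)^{1/4}$, up to $\log n$. For fixed $d$ and $m=\lfloor n^\gamma\rfloor$,
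\[
\Delta(n,m,d)=
\begin{cases}
n^{-1/2+o(1)},&0<\gamma\le1/3,\\
n^{-(1+3\gamma)/4+o(1)},&1/3\le\gamma\le1/2 .
\end{cases}
\]

\section{Conclusion}\label{sec:conc}

Refitting the principal components of a subset on the full dataset never increases the empirical error. For every $d<m$ it can nevertheless increase the expected true error. We have found the largest such increase, up to one logarithm, throughout the range where the Nyström method is cheaper than the Lanczos method.

We do not know whether the logarithm is needed. When $m^2\gg nd$ our two bounds do not match, and the main obstacle is the error term of Lemma~\ref{lem:swap}. Finally, our examples depend on $n$, $m$ and $d$ and use the linear kernel in high dimension. The corresponding question for a fixed kernel on a fixed domain remains open.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
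Let $P_e$ be the projection onto $\mathrm{span}\{e_1,\dots,e_r\}$. Then $C=\alpha I+\beta P_e$, where
\[
\alpha=\frac{rpt}{(1+t)D},\qquad\beta=\frac p{1+t}-\alpha\in\Big[\frac p4,\frac p{1+t}\Big].
\]
With probability at least $1-m^2/D$ the private indices in the subset are distinct. Assume this, let $N_j$ count the subset points in cluster $j$, and put $\varphi(x)=x/(x+t)$.

Different clusters span orthogonal subspaces. After each point is multiplied by its sign $\varepsilon$, the Gram matrix of cluster $j$ is $(\mathbf 1\mathbf 1^*+tI)/(1+t)$. If $N_j\ge1$, let $u_j$ be the normalized sum of these signed points, so that $\ip{u_j}{e_j}^2=\varphi(N_j)$. The vectors of the cluster's span that are orthogonal to $u_j$ have coefficients summing to zero, so $P_e$ annihilates them.

Complete the $u_j$ to an orthonormal basis of $\Hcal_S$. Give $u_j$ the label $N=N_j$, and give the other basis vectors the label $N=0$. In this basis the compressions of $C_m$ and $C$ are diagonal, with respective entries
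\begin{equation}\label{eq:diag}
\frac{N+t}{(1+t)m}\qquad\text{and}\qquad\alpha+\beta\varphi(N).
\end{equation}
The second is an increasing function of the first. Hence every leading eigenspace of $C_m$ in $\Hcal_S$ is a leading eigenspace of the compression of $C$. Ky Fan's maximum principle gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We choose a large absolute constant $c_1$, and then a large $c_0\ge c_1^2$.

\emph{Case 1: $d\le m/(32c_1)$.} Take the cluster model with
\[
r=2d,\qquad p=\min\Big\{\frac1{32d},\sqrt{\frac n{m^3}}\Big\},\qquad t=p\sqrt{\frac{m^3}n}\le1 .
\]
It suffices to prove a lower bound of order $d\sqrt{p/n}$. Put $\bar m=mp$ and $\bar n=(n-m)p$, so that $\bar n\ge\bar m\ge c_1$.

We condition on all $n$ private indices being distinct. This event is independent of the clusters and signs. Its complement has probability at most $n^2/D$, and so contributes arbitrarily little if $D$ is large. Given the clusters and private indices, the points are independent and symmetric, so the conditional mean of $\|\bar y_N\|^2$ is at most $1/N$.

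Let $N_j'$ count the points of cluster $j$ outside the subset. If $N_j\ge1$, each of them projects onto $\Hcal_S$ as $\pm\sqrt{\varphi(N_j)/(1+t)}\,u_j$, and otherwise it projects to zero. The compression of $C_n$ is therefore diagonal in the basis of \eqref{eq:diag}. Its entries are $(s+t)/((1+t)n)$, where
\[
s=s_j:=N_j+N_j'\varphi(N_j)
\]
on $u_j$, and $s=0$ on the other basis vectors.

Write $N_j=\bar m+x_j\sqrt{\bar m}$ and $N_j'=\bar n+x_j'\sqrt{\bar n}$. Call cluster $j$ \emph{ordinary} if $|x_j|,|x_j'|\le4$. Call it a \emph{decoy} if $x_j\in[-6,-5]$ and $x_j'\in[27,28]$. Since $t=\bar m^{3/2}/\sqrt{np}$, for either kind of cluster
\[
\varphi(N_j)-\varphi(\bar m)=\frac{t\,x_j\sqrt{\bar m}}{(N_j+t)(\bar m+t)}=\frac{x_j+o(1)}{\sqrt{np}},
\]
where $o(1)$ is uniformly small for large $c_1$. With $s_0=\bar m+\bar n\varphi(\bar m)$, it follows that
\[
\frac{s_j-s_0}{\sqrt{\bar n}}=x_j\sqrt{\frac{\bar m}{\bar n}}+(x_j+o(1))\sqrt{\frac{\bar n}{np}}+x_j'\varphi(N_j)
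\]
lies within $2|x_j|+1$ of $x_j'$. It is thus at most $13$ for an ordinary cluster and at least $14$ for a decoy. Compared with any ordinary cluster, a decoy has an entry in $C_n$ that is larger by at least $\sqrt{\bar n}/(2n)$, and an entry in $C$ that is smaller by at least $\frac18\sqrt{p/n}$.

Let $\mathcal D$ be the set of decoys if at least $d$ clusters are ordinary, and let it be empty otherwise. By the Berry-Esseen theorem for the two independent binomial counts, a given cluster is a decoy with probability bounded below by an absolute constant.

Condition on the counts of this decoy. The counts of any other cluster $j$ are then binomial with success probability $p/(1-p)\le1/31$. The means of $x_j$ and $x_j'$ are at most $28/31$ in absolute value, and their variances are at most $2$. So cluster $j$ fails to be ordinary with probability at most $2\cdot3/16$. By Markov's inequality, with probability at least $1/4$ fewer than $d$ of the other $2d-1$ clusters fail. Hence $\E|\mathcal D|\ge c_2d$, for an absolute constant $c_2>0$ that does not depend on $c_1$.

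Suppose that $\mathcal D$ is not empty. At least $d$ clusters are ordinary and at most $d$ are not. So the $(d+1)$th largest entry of $C_n$ is at most its largest ordinary entry, and the $d$th largest entry of $C$ is at least its smallest ordinary entry. Applying \eqref{eq:reg} to both operators, and using \eqref{eq:slack},
\[
\frac{\sqrt{\bar n}}{2n}\sum_{j\in\mathcal D}\big(1-\|\widetilde Pu_j\|^2\big)\le\|\bar y_n\|^2,
\qquad
\reg_C(\widetilde P)\ge\frac18\sqrt{\frac pn}\sum_{j\in\mathcal D}\|\widetilde Pu_j\|^2 .
\]
Both inequalities are trivial if $\mathcal D$ is empty. Therefore
\begin{equation}\label{eq:nysloss}
\E\,\reg_C(\widetilde P)\ge\frac18\sqrt{\frac pn}\,\Big(c_2d-\frac2{\sqrt{c_1}}\Big).
\end{equation}

It remains to check that centring barely affects Subset PCA. Let $N_*$ be the $d$th largest of $N_1,\dots,N_{2d}$. Every integer $N\ge0$ satisfies $|\varphi(N)-\varphi(N_*)|\le|N-N_*|/\max\{N_*,1\}$. Comparing \eqref{eq:reg} term by term for the two operators in \eqref{eq:diag}, and then using \eqref{eq:centre} and \eqref{eq:slack},
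\[
\reg_C(\hat P)\le\frac{\bar m}{\max\{N_*,1\}}\,\reg_{C_m}(\hat P)
\le\frac{\bar m}{\max\{N_*,1\}}\big(\|\bar y_n\|^2+2\|\bar y_n\|\|\bar y_m\|\big).
\]
Averaged over the signs, the last bracket is at most $3/\sqrt{mn}$. Chebyshev's inequality gives $\p(N_j<\bar m/2)\le4/\bar m$, so Markov's inequality gives $\p(N_*<\bar m/2)\le8/\bar m$. The first factor thus has mean at most $10$, and
\[
\E\,\reg_C(\hat P)\le\frac{30}{\sqrt{mn}}\le\frac{30}{\sqrt{c_1}}\sqrt{\frac pn}.
\]
Together with \eqref{eq:nysloss}, this proves Case 1 for large $c_1$.

\emph{Case 2: $d>m/(32c_1)$.} It suffices to prove a lower bound of order $q/\sqrt{mn}$. Put $\epsilon=10^{-6}$, $p=\epsilon/m$ and $\gamma=\sqrt{p/n}$. For large $c_0$ the number $np$ is large, and in particular $\gamma\le p$.

Work in $\R^d\oplus\R^q$, and let $e_1,\dots,e_q$ be the standard basis of the second summand. For each $j\le q$, let $z=\pm e_j$ with total probability $p$ and a random sign. Otherwise let $z$ be a vector $g\sim N(0,s^2I_d)$ conditioned on $\|g\|\le1$. The conditional mean of $\|g\|^2$ lies between $ds^2-3d^2s^4$ and $ds^2$. By continuity we can therefore choose $s^2\in[p,4p]$ such that
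\[
C=(p+\gamma)I_d\oplus pI_q .
\]
For a $d$-dimensional subspace $V$, let $b(V)=\sum_j\|P_Ve_j\|^2$. Then $R(V)$ equals a constant plus $\gamma\,b(V)$.

We will bound $b(V)$ from below for every leading $d$-dimensional eigenspace of $A_1$, and from above for every such eigenspace of $A_2$, where
\[
A_1=C_n-\bar z_n\bar z_n^*,\qquad A_2=\frac1m\sum_{i\le m}(z_i-\bar z_n)(z_i-\bar z_n)^*
\]
act on the whole space. This is enough. Indeed, replace $z$ by $(1-\theta)z+\theta z'$, with $z'$ independent and uniform on the unit ball. As $d+q\le m$, the subset then spans the whole space almost surely. As $\theta\to0$, all limit points of $\widetilde V_d$ and $\hat V_d^m$ are leading eigenspaces of $A_1$ and $A_2$ respectively. By Fatou's lemma, our bounds in expectation hold for small $\theta$ up to an arbitrarily small error.

\emph{The operator $A_1$.} The matrix $C_n$ is block diagonal, and its second block is diagonal. Call an eigenvalue of $C_n$ \emph{large} if it exceeds $p+2\gamma$. The first block differs from $(p+\gamma)I_d$ by at most $48d^2p^2/n$ in mean squared Hilbert-Schmidt norm. It therefore has at most $48d^2p\le48\epsilon d$ large eigenvalues on average, and it has $d/2$ or more with probability at most $96\epsilon$.

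By the Berry-Esseen theorem, the eigenvalue of a given $e_j$ is at least $p+3\gamma$ with probability at least $10^{-3}$. Conditioning on this event makes the other counts stochastically smaller. By Chebyshev's inequality each other $e_i$ then has a large eigenvalue with probability at most $1/4$. So fewer than $d/2$ of them do with probability at least $1/2$.

Hence, with probability at least $5\cdot10^{-4}-96\epsilon$, the eigenvalue of $e_j$ is at least $\lambda_{d+1}(C_n)+\gamma$. By \eqref{eq:reg} on the whole space, $b(V)$ is at least the number of such $j$ minus $\|\bar z_n\|^2/\gamma$. Since $\E\|\bar z_n\|^2/\gamma\le2\epsilon/\sqrt{np}$, this lower bound has mean at least $4\cdot10^{-4}q$.

\emph{The operator $A_2$.} Let $J$ count the subset points of the form $\pm e_j$, so that $\E J=\epsilon q$. Write $\bar z_m-\bar z_n=(w,w')\in\R^d\oplus\R^q$. Then $A_2=\Sigma+(w,w')(w,w')^*$, where $\Sigma$ is the covariance of the subset about its own mean.

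If $A_2$ has rank at least $d$, then $V$ lies in its range, whose projection onto $\R^q$ has dimension at most $J+1$. Otherwise $V$ contains this range. It then contains the differences of the subset points in $\R^d$, which span a space of dimension at least $d-J$. In both cases $b(V)\le J+1$, which is at most $2J$ if $J\ge1$.

Now let $J=0$. As $d\le m-1$, the matrix $\Sigma$ is almost surely positive definite on $\R^d$. Let $(\sigma,v)$ be its smallest eigenpair there. If $w'=0$ then $b(V)=0$. Otherwise $V$ is the orthogonal complement, in $\R^d\oplus\mathrm{span}\{w'\}$, of a unit eigenvector $(x,x')$ of $A_2$ for the smallest eigenvalue on that space. Thus $b(V)=\|x\|^2$. The eigenvalue is at least $\sigma\|x\|^2$. It is at most the Rayleigh quotient of $(\|w'\|^2v,-\ip wvw')$, a vector orthogonal to $(w,w')$. Consequently
\[
b(V)\le\frac{\|w'\|^2}{\|w'\|^2+\ip wv^2}.
\]
Given $J=0$, the law of the subset is within total variation distance $m\,\p(\|g\|>1)\le8mds^4\le\epsilon$ of an unconditioned Gaussian sample. For such a sample $\bar z_m$ is independent of $\Sigma$. Given $\Sigma$ and the points outside the subset, $w'$ is fixed and $\ip wv$ is Gaussian with variance at least $p/(4m)$. Bounding its density by $\sqrt{m/p}$ shows that the last fraction has conditional mean at most $\pi\|w'\|\sqrt{m/p}$. Also $\E\|w'\|\le\sqrt{qp/n}$.

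Altogether, our upper bound on $b(V)$ has mean at most $2\epsilon q+\epsilon+\pi\sqrt{qm/n}$, which is at most $10^{-4}q$ for large $c_0$. For small $\theta$ the expected difference of errors is therefore at least $10^{-4}q\gamma\gtrsim q/\sqrt{mn}$.
\end{proof}

We now state and prove five lemmas for Theorem~\ref{thm:upper}. In all of them $d<m$ and $n\ge4m$.

\begin{lemma}[Small eigenvalues]\label{lem:small}
There is an absolute constant $c_3$ such that $\E\,\reg_C(\widetilde P)\lesssim q\sqrt{tL/n}$ whenever $t\ge\max\{\lambda_d(C),c_3L/n\}$.
\end{lemma}

\begin{proof}
The regret vanishes unless $\dim\Hcal_S>d$. In that case work in $\Hcal_S$, and let $A$ be the compression of $C$. Let $P$ project onto $d$ leading eigenvectors of $A$, and put $\alpha=\lambda_d(A)\le t$. The operator $X=\widetilde P-P$ has trace zero, norm at most one and rank at most $2q$. It satisfies $PXP=-PX^2P$ and $P^\perp XP^\perp=P^\perp X^2P^\perp$. Hence
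\[
\mathcal E:=\reg_C(\widetilde P)=\ip{|A-\alpha|}{X^2},\qquad\ip{A+t}{X^2}\le\mathcal E+4qt=:J .
\]
Put $F=(A+t)^{1/2}$, and decompose $X=PXP+XP^\perp+P^\perp XP$. The first term contributes at most $J$ to $\|FXF\|_1$. Each of the other two contributes at most
\[
\|FX\|_1\|FP^\perp\|\le\sqrt{2qJ}\,\sqrt{2t}\le J .
\]
By \eqref{eq:slack} and \eqref{eq:rel}, with high probability
\[
\mathcal E\le\ip{C_n-C}X+\|\bar y_n\|^2\le\Ocal\Big(\sqrt{L/(nt)}\Big)(\mathcal E+4qt)+\|\bar y_n\|^2 .
\]
For large $c_3$ the coefficient of $\mathcal E$ on the right is at most $1/2$. Rearrange and take expectations, using $\mathcal E\le1$ and $1/n\lesssim\sqrt{tL/n}$.
\end{proof}

\begin{lemma}[Change of sample size]\label{lem:swap}
Let $Y_N=\sqrt N(C_N-C)$. Let $F:\Hcal\to\R^m$ be a fixed linear contraction and $A$ a fixed bounded self-adjoint operator. For every $N\ge m$,
\[
\big|\E\Phi(F(A+Y_N)F^*)-\E\Phi(F(A+Y_m)F^*)\big|\lesssim\eta:=d^{3/4}m^{-1/4}\sqrt L .
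\]
\end{lemma}

\begin{proof}
Pad all matrices with $d$ zero rows and columns, so that $\Phi$ becomes the sum of the $d$ largest eigenvalues. Put $A_0=FAF^*$ and $X_i=F(y_iy_i^*-C)F^*$. Then $\E X_i=0$, $\|X_i\|_1\le5$ and $\E\|X_i\|_\hs^2\le4$.

Let $M^{[d]}$ be the additive compound of $M$, acting on the $d$th exterior power of $\R^{m+d}$. It is linear in $M$, and its eigenvalues are the sums of $d$ eigenvalues of $M$ with distinct indices. For $\beta>0$ let
\[
f(M)=\beta^{-1}\log\tr\exp(\beta M^{[d]}).
\]
This function is smooth and $\sqrt d$-Lipschitz for $\|\cdot\|_\hs$. On padded matrices, $0\le f-\Phi\le\beta^{-1}d\log(2m)$.

Let $g(s)=f(M+sX)$, where $\|X\|_1\le5$. By Stahl's theorem, $g''/\beta$ and $g'''/\beta^2$ are the variance and third central moment of a probability measure on $[-5,5]$. So $|g'''|\le10\beta g''$, and for $h>0$
\begin{equation}\label{eq:trap}
\begin{aligned}
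\Big|g(h)-g(0)-\frac h2\big(g'(0)+g'(h)\big)\Big|
&=\Big|\frac12\int_0^hs(h-s)g'''(s)\,ds\Big|\\
&\lesssim\beta h^2\big(g'(h)-g'(0)\big).
\end{aligned}
\end{equation}

Let $(\nu_t)$ be an independent Poisson process of rate one. Put $S_t=\sum_{i\le\nu_t}X_i$ and $J(t)=\E f(A_0+t^{-1/2}S_t)$. For fixed $t$, define $g$ with $h=t^{-1/2}$, $M=A_0+hS_t$ and $X$ a fresh copy of $X_1$. Then $\E g'(0)=0$. The size-biasing identity for the Poisson distribution gives
\[
t\,\E g'(h)=\E\ip{\nabla f(A_0+hS_t)}{S_t}\le2\sqrt{dt}.
\]
Differentiating both the intensity and the scaling,
\[
J'(t)=\E[g(h)-g(0)]-\frac h{2t}\E\ip{\nabla f(A_0+hS_t)}{S_t}
=\E\Big[g(h)-g(0)-\frac h2\big(g'(0)+g'(h)\big)\Big].
\]
By \eqref{eq:trap}, $|J'(t)|\lesssim\beta\sqrt d\,t^{-3/2}$, and so $|J(N)-J(m)|\lesssim\beta\sqrt{d/m}$.

For an integer $t\ge m$ we have $\E\|S_t-\sum_{i\le t}X_i\|_\hs^2\le4\E|\nu_t-t|\le4\sqrt t$. Replacing $\nu_t$ by $t$ therefore changes $J(t)$ by at most $2\sqrt d\,m^{-1/4}$. The total error is
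\[
\Ocal\big(dL/\beta+\beta\sqrt{d/m}+\sqrt d\,m^{-1/4}\big).
\]
Take $\beta=(dm)^{1/4}\sqrt L$.
\end{proof}

The next three lemmas share the following notation. Put
\[
\lambda=\lambda_d(C),\qquad\tau=L/m,\qquad\delta=\sqrt{\tau/\lambda},
\]
and assume that $\delta$ is below a small absolute constant. Let $P_+$ project onto the eigenvectors of $C$ with eigenvalue at least $\lambda/4$, and let $P_-=P_+^\perp$. The range $\Hcal_+$ of $P_+$ has dimension at most $4/\lambda\le m$. Negative powers of $C$ are taken on $\Hcal_+$. With $C^\circ=\E[zz^*]=C+\mu\mu^*$, define
\[
W=\frac1m\sum_{i=0}^{m-1}(I+iC^\circ)^{-1},\qquad
\Gamma=\E\big[\ip z{Wz}\,yy^*\big],\qquad
G=\frac1mC^{-1}P_+\Gamma P_+C^{-1}.
\]
Then $W\preceq I$ and $\Gamma\preceq C$. Summing the harmonic series gives
\begin{equation}\label{eq:W}
\|W^{1/2}C^\circ W^{1/2}\|\le(2+\log m)/m\lesssim\tau .
\end{equation}
Let $\Pi$ equal $(I+G)^{-1}$ on $\Hcal_+$ and zero on its complement, and put $\Psi(M)=\Phi(\Pi^{1/2}M\Pi^{1/2})$.

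\begin{lemma}[Expected projection]\label{lem:proj}
We have $\E P_S\succeq\Pi$. Consequently $\E\Phi_S(M)\ge\Psi(M)$ for every fixed trace-class $M\succeq0$.
\end{lemma}

\begin{proof}
If $h$ lies in the range of a projection $P$, then
\begin{equation}\label{eq:var}
\ip x{Px}\ge2\ip xh-\|h\|^2 .
\end{equation}
Let $P_i$ project onto $\mathrm{span}\{z_1,\dots,z_i\}$, with $P_0=0$. For $i\ge1$, the vector $h=i^{-1}\sum_{j\le i}\ip{z_j}gz_j$ has mean $C^\circ g$ and variance at most $\ip g{C^\circ g}/i$. Taking $g=(C^\circ+1/i)^{-1}x$ in \eqref{eq:var} gives $\E P_i^\perp\preceq(I+iC^\circ)^{-1}$. This also holds for $i=0$.

Now let $v\in\Hcal_+$ and $g=C^{-1}v$, so that $\E[\ip ygz]=v$. Consider
\[
h=\frac1m\sum_{i\le m}\big(P_{i-1}v+\ip{y_i}gP_{i-1}^\perp z_i\big)
=v+\frac1m\sum_{i\le m}P_{i-1}^\perp\big(\ip{y_i}gz_i-v\big).
\]
The first expression shows that $h\in\Hcal_S$. The second shows that $h-v$ is a sum of martingale differences. So $\E h=v$, and
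\[
\E\|h-v\|^2\le\frac1{m^2}\sum_{i\le m}\E\big[\ip yg^2\ip z{(\E P_{i-1}^\perp)z}\big]\le\frac{\ip g{\Gamma g}}m=\ip v{Gv}.
\]
By \eqref{eq:var}, $\ip x{(\E P_S)x}\ge2\ip xv-\ip v{(I+G)v}$. The choice $v=\Pi x$ proves the first claim. The second follows from $\Phi_S(M)=\Phi(M^{1/2}P_SM^{1/2})$, Jensen's inequality and monotonicity.
\end{proof}

\begin{lemma}[The cross term]\label{lem:cross}
There is a random variable $\zeta\ge0$ with $\E\zeta\lesssim\delta\tau$ such that
\[
\|P_-C_mv\|^2\ge\frac1m\ip v{\Gamma v}-\zeta\ip v{Cv}\qquad\text{for all }v\in\Hcal_+ .
\]
\end{lemma}

\begin{proof}
Put $a=C^{-1/2}P_+y$ and $b=W^{1/2}P_-y$, and define $a_i,b_i$ likewise from $y_i$. Using \eqref{eq:W},
\[
\|a\|^2\le16/\lambda,\quad\E[aa^*]=P_+,\quad\|b\|\le2,\quad\|\E[bb^*]\|\lesssim\tau,\quad\E[ba^*]=0 .
\]
Moreover $W^{1/2}z-b=W^{1/2}\mu+W^{1/2}C^{1/2}a$ has norm $\Ocal(\delta)$, again by \eqref{eq:W}. Hence $\|b\|^2\ge\ip z{Wz}-\Ocal(\delta)$.

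Let $T=\sum_{i\le m}b_ia_i^*$ and $x=C^{1/2}v$. Then
\[
\|P_-C_mv\|\ge\|W^{1/2}P_-C_mv\|=\|Tx\|/m,
\]
while
\[
\E[\|b\|^2\ip ax^2]\ge\ip v{\Gamma v}-\Ocal(\delta)\ip v{Cv}.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:TT}
\E\big\|T^*T-m\,\E[\|b\|^2aa^*]\big\|\lesssim mL\delta .
\end{equation}
Expand $T^*T=\sum_{i,j}\ip{b_i}{b_j}a_ia_j^*$. By Bernstein's inequality, the sum of the diagonal terms deviates from its mean by $\Ocal(\sqrt{mL/\lambda}+L/\lambda)=\Ocal(m\delta)$ in expectation.

For $I\subset\{1,\dots,m\}$ let $T_I=\sum_{i\in I}b_ia_i^*$. The off-diagonal terms sum to four times the average of $T_I^*T_{I^c}$ over all $I$. Fix $I$, and write
\[
T_I^*T_{I^c}=\sum_{j\notin I}w_ja_j^*,\qquad w_j=T_I^*b_j=\sum_{i\in I}\ip{b_i}{b_j}a_i .
\]
With high probability, Bernstein's inequality gives $\|\sum a_ia_i^*\|\lesssim m$ and $\|\sum b_ib_i^*\|\lesssim L$. On this event $\|T_I\|^2\lesssim mL$, and so $\|\sum_{j\notin I}w_jw_j^*\|\lesssim mL^2$.

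Given $b_j$, the summands of $w_j$ are independent and centred. They have norms $\Ocal(\lambda^{-1/2})$ and total variance $\Ocal(m\tau/\lambda)$. So with high probability $\max_j\|w_j\|^2\lesssim L^2/\lambda$. Combining these bounds, with high probability
\[
\Big\|\sum_{j\notin I}\|a_j\|^2w_jw_j^*\Big\|+\Big\|\sum_{j\notin I}\|w_j\|^2a_ja_j^*\Big\|\lesssim\frac{mL^2}\lambda .
\]
The left side is always $\Ocal(m^5)$, so the bound also holds in expectation.

Given the points indexed by $I$, the matrices $w_ja_j^*$ are independent and centred. Symmetrization and the matrix Khintchine inequality on $\Hcal_+$ now give
\[
\E\|T_I^*T_{I^c}\|\lesssim L^{3/2}\sqrt{m/\lambda}=mL\delta,
\]
which proves \eqref{eq:TT}.
\end{proof}

\begin{lemma}[Subset PCA pays the same cost]\label{lem:pay}
Let $0\le\theta\le1$ and $M=C+\theta(C_m-C)$. Then
\[
\E\ip M{\hat P}\le\E\Psi(M)+\Ocal\big(d\tau(\delta+\theta)\big).
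\]
\end{lemma}

\begin{proof}
Put $\xi=C_m-C$ and $\hat\xi=\hat C-C$. By \eqref{eq:centre} and Bernstein's inequality for vectors, $\|\hat\xi-\xi\|\lesssim\tau=\delta^2\lambda$ with high probability. Together with \eqref{eq:rel}, this gives, with high probability,
\begin{equation}\label{eq:good}
|\ip x{\xi x'}|+|\ip x{\hat\xi x'}|\lesssim\delta\|x\|_\lambda\|x'\|_\lambda\qquad\text{for all }x,x'.
\end{equation}
Since $\Psi(M)\ge0$ and $\tr M\le4$, the exceptional event contributes $\Ocal(n^{-10})$. We work outside it. Because $\|P_-(C+\lambda)^{1/2}\|\lesssim\sqrt\lambda$, both $\|P_-\xi x\|$ and $\|P_-\hat\xi x\|$ are $\Ocal(\sqrt\tau\,\|x\|_\lambda)$.

Let $U:\R^d\to\Hcal$ have the subset components as its columns, so that $\hat CU=U\Lambda$ with $\Lambda$ diagonal. For small $\delta$, \eqref{eq:good} implies $\hat C+\lambda\succeq\frac34(C+\lambda)$. Hence $\Lambda\succeq\lambda/2$ and $\|(C+\lambda)^{1/2}U\Lambda^{-1/2}\|\le2$.

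Put $U_\pm=P_\pm U$. Projecting the eigenvalue equation gives
\[
U_-\Lambda^{1/2}=CU_-\Lambda^{-1/2}+P_-\hat\xi U\Lambda^{-1/2}.
\]
The first term on the right has at most half the norm of the left side, and the second has norm $\Ocal(\sqrt\tau)$. Therefore
\begin{equation}\label{eq:leak}
\|U_-\Lambda^{1/2}\|\lesssim\sqrt\tau,\qquad\|(C+\lambda)^{1/2}U_-\Lambda^{-1/2}\|\lesssim\delta .
\end{equation}
As $M-\hat C=\theta\xi-\hat\xi$, \eqref{eq:good} gives $\Lambda^{-1/2}U^*MU\Lambda^{-1/2}=I+\Ocal(\delta)$ in operator norm. By \eqref{eq:leak} and $0\preceq M\preceq2(C+\lambda)$, the same holds with $U_+$ in place of $U$.

Let $Z=(I+G)^{1/2}U_+$, so that $\Pi^{1/2}Z=U_+$. The projection onto the range of $Z$ has rank at most $d$, and it dominates $Z(2I-Z^*Z)Z^*$. Also $2I-Z^*Z=I+U_-^*U_--U_+^*GU_+$. It follows that
\begin{equation}\label{eq:columns}
\begin{aligned}
\Psi(M)&\ge\tr\big[(I+U_-^*U_--U_+^*GU_+)\,U_+^*MU_+\big]\\
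&\ge\sum\Big(\ip v{Mv}+(1-\Ocal(\delta))\,\hat\lambda\|r\|^2-(1+\Ocal(\delta))\,\hat\lambda\ip v{Gv}\Big).
\end{aligned}
\end{equation}
The sum is over the $d$ columns $u$ of $U$, where $\hat\lambda$ is the eigenvalue of $u$, $v=P_+u$ and $r=P_-u$.

Fix one column. We have
\[
\|v\|_\lambda,\|r\|_\lambda\le\|u\|_\lambda\le2\hat\lambda^{1/2},\qquad
\hat\lambda\|r\|^2\lesssim\tau,\qquad\|r\|_\lambda^2\lesssim\lambda\tau/\hat\lambda .
\]
We make three estimates. First, $\ip v{Cr}=0$, so \eqref{eq:good} gives
\begin{equation}\label{eq:one}
\ip u{Mu}=\ip v{Mv}+\ip r{Cr}+\Ocal(\theta\tau).
\end{equation}

Second, $\hat\lambda C^{-1}v=v+C^{-1}P_+\hat\xi u$, and $\|C^{-1/2}P_+\hat\xi u\|\lesssim\delta\hat\lambda^{1/2}$ by \eqref{eq:good}. Since $\Gamma\preceq C$,
\begin{equation}\label{eq:two}
\hat\lambda\ip v{Gv}=\frac{\|\Gamma^{1/2}\hat\lambda C^{-1}v\|^2}{m\hat\lambda}
\le\frac{\ip v{\Gamma v}}{m\hat\lambda}+\Ocal\Big(\frac\delta m\Big)\lesssim\frac1m .
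\end{equation}

Third, $(\hat\lambda-C)r=P_-\hat\xi u$, and $0\preceq\hat\lambda-C\preceq\hat\lambda$ on the range of $P_-$. The vector $P_-\hat\xi u$ differs from $P_-\xi v=P_-C_mv$ by $P_-\xi r+P_-(\hat\xi-\xi)u$, which has norm $\Ocal(\tau)$. Also $\|P_-\xi v\|\lesssim(\tau\hat\lambda)^{1/2}\lesssim\delta\hat\lambda$. With Lemma~\ref{lem:cross}, this gives
\begin{equation}\label{eq:three}
\hat\lambda\|r\|^2-\ip r{Cr}\ge\frac{\|P_-\hat\xi u\|^2}{\hat\lambda}
\ge\frac{\|P_-C_mv\|^2}{\hat\lambda}-\Ocal(\delta\tau)
\ge\frac{\ip v{\Gamma v}}{m\hat\lambda}-4\zeta-\Ocal(\delta\tau).
\end{equation}

The leading terms of \eqref{eq:two} and \eqref{eq:three} cancel in \eqref{eq:columns}. By \eqref{eq:one}, each summand there is thus at least $\ip u{Mu}-\Ocal(\theta\tau+\delta\tau+\zeta)$. Sum over the columns and take expectations.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
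If $d=m$ the two subspaces coincide, so let $d<m$. Write
\[
\mathcal G=\E[R(\widetilde V_d)-R(\hat V_d^m)]=\E\ip C{\hat P-\widetilde P}\le\E\,\reg_C(\widetilde P).
\]
Since $\lambda_d(C)\le1/d$, Lemma~\ref{lem:small} with $t=\max\{1/d,c_3L/n\}$ gives $\mathcal G\lesssim qL/\sqrt{dn}$. If $d>m/2$, then $(dn)^{-1/2}\lesssim m^{-3/4}n^{-1/4}$ and we are done.

Let $d\le m/2$, so that $q=d$. Put $t=c_4L\sqrt{n/m^3}$ for a large absolute constant $c_4\ge c_3$. If $\lambda_d(C)\le t$, then Lemma~\ref{lem:small} gives $\mathcal G\lesssim dL\,m^{-3/4}n^{-1/4}$.

Otherwise $\delta\le c_4^{-1/2}(m/n)^{1/4}$, so Lemmas~\ref{lem:proj} to~\ref{lem:pay} apply. Define
\[
Y=\sqrt m\,(C_m-C),\qquad Y'=\frac1{\sqrt{n-m}}\sum_{i>m}(y_iy_i^*-C),\qquad\sigma=\frac n{\sqrt{n-m}} .
\]
The operator $Y'$ is independent of the subset. Since $\sigma\ge\sqrt{n-m}$, we have $\sigma C+Y'\succeq0$. Also $\sigma C_n=\sigma C+Y'+\sqrt{m/(n-m)}\,Y$, so \eqref{eq:slack} gives
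\[
\E\ip{\sigma C+Y'}{\widetilde P}\ge\E\Phi_S(\sigma C+Y')-\Ocal\big(\sqrt{dm/n}\big).
\]
Apply Lemma~\ref{lem:proj} conditionally on $Y'$, then Lemma~\ref{lem:swap} with $F=\Pi^{1/2}$, and then Lemma~\ref{lem:pay} with $\theta=\sqrt m/\sigma\le\sqrt{m/n}$. This yields
\begin{align*}
\E\Phi_S(\sigma C+Y')&\ge\E\Psi(\sigma C+Y')\ge\E\Psi(\sigma C+Y)-\Ocal(\eta)\\
&\ge\E\ip{\sigma C+Y}{\hat P}-\Ocal\big(\eta+\sigma d\tau(\delta+\theta)\big).
\end{align*}
Combining the last two displays,
\begin{equation}\label{eq:high}
\E\ip{\sigma C+Y'}{\widetilde P}\ge\E\ip{\sigma C+Y}{\hat P}-\Ocal\big(\eta+\sqrt{dm/n}+\sigma d\tau(\delta+\theta)\big).
\end{equation}

Next apply Lemma~\ref{lem:swap} conditionally on the subset, with $F=P_S$. It replaces $Y'$ by a copy of $Y$ that is independent of the subset. Using $\Phi_S\le\Phi$ afterwards,
\[
\E\ip{\sqrt m\,C+Y'}{\widetilde P}\le\E\Phi_S(\sqrt m\,C+Y')\le\E\Phi(\sqrt m\,C+Y)+\Ocal(\eta).
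\]
Here $\sqrt m\,C+Y=\sqrt m\,C_m$. We have $\Phi(\hat C)=\ip{\hat C}{\hat P}$, and $\sqrt m\,\E\|\hat C-C_m\|_1\le5/\sqrt m\lesssim\eta$ by \eqref{eq:centre}. Hence
\begin{equation}\label{eq:low}
\E\ip{\sqrt m\,C+Y'}{\widetilde P}\le\E\ip{\sqrt m\,C+Y}{\hat P}+\Ocal(\eta).
\end{equation}

Subtracting \eqref{eq:low} from \eqref{eq:high} removes both $Y$ and $Y'$, and leaves
\[
(\sigma-\sqrt m)\,\mathcal G\lesssim\sigma d\tau(\delta+\theta)+\eta+\sqrt{dm/n}.
\]
Since $\sigma\ge\sqrt n\ge2\sqrt m$ and $\delta+\theta\lesssim(m/n)^{1/4}$,
\[
\mathcal G\lesssim\frac{dL}{m^{3/4}n^{1/4}}+\frac{d^{3/4}\sqrt L}{m^{1/4}n^{1/2}}+\frac{\sqrt{dm}}n .
\]
The ratios of the last two terms to the first are at most $(m^2/(nd))^{1/4}$ and $(m^2/(nd))^{1/2}$. Together with the bound $\mathcal G\lesssim qL/\sqrt{dn}$, this proves both statements of the theorem.
\end{proof}

\end{document}
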